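# NESTED PARTICLE FILTERING FOR BAYESIAN PARAMETER ESTIMATION IN A NOISE-FREE CHAOTIC MODEL: SHARP RATES AND TIME HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Míguez, Crisan and Mariño apply a nested particle filter to a chaotic system with added dynamical noise and state convergence rates at a fixed time. We determine how far such rates extend when the dynamical noise is absent and time grows. Our example is a linear hyperbolic map of the torus with $u$ unstable directions and an unknown scalar forcing that controls the state. Take $N$ outer particles, $M$ inner particles and Gaussian jitter of standard deviation $\sigma$ on the parameter only. The error in the parameter posterior at time $t$ is then $O(\sigma t+\sqrt{t/(N\sigma^u)})$, for a class of smooth observation noises that includes the Gaussian.

For smooth, strongly log-concave observation noise of small support we also prove lower bounds. If $\sigma=N^{-a}$ and $M$ is polynomial in $N$, the filter stays accurate for a time of exact order $N^{\min\{a,1-ua\}}$ when $a<1/u$, and for at most logarithmic time otherwise. For the same noise and $C\log(2NM)\le t=N^{o(1)}$, those authors' jitter and bandwidth give an expected uniform density error of $N^{-1/6+o(1)}$ if $u=1$. If $u\ge2$, the filter fails at these times for every jittering kernel that their theorem allows.

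***Index Terms*—** Particle filtering, Bayesian parameter estimation, chaotic dynamics, lower bounds, kernel density estimation.

## 1. INTRODUCTION

The nested particle filter (NPF) approximates the posterior of a static parameter by $N$ jittered particles, each carrying an inner filter with $M$ states. In [1] it is applied to the Lorenz 96 system. With jitter of size at most $N^{-1/2}$ and bandwidth $N^{-1/6}$, the posterior density of the forcing is stated to be recovered uniformly at a rate close to $N^{-1/6}$. Time is fixed in that statement, and the usual deterministic benchmark is replaced by a stochastic one. We ask what survives without these two restrictions.

The available theory does not settle this. The bound $N^{-1/2}+M^{-1/2}$ of [2] is for fixed time, and the time-uniform bound of [3] assumes mixing transitions. More recent work on artificial parameter dynamics [4] and on time-uniform particle approximations [5] assumes transition densities or local minorisation. Polynomial growth of the asymptotic variance for a static parameter is classical [6], but there $N\to\infty$ first. For deterministic chaos, there are results on orbit recovery [7] and on stability of the exact filter [8]. Experiments in [9] suggest that the unstable-neutral dimension determines how many particles are needed for state estimation. We know of no published error bounds for the NPF on such systems that are sharp jointly in $N$ and $t$.

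In this paper we obtain such bounds for a forced hyperbolic toral map. The jitter turns out to have a second role: it acts on the state through the forcing and keeps some particles near the true orbit. As a result, $N\gg t^{u+1}$ and $M=1$ suffice, with a suitable jitter, although no noise is ever added to the state. Under a small-support assumption on the observation noise (A3 below), we prove the following for jitter of size $N^{-1/2}$ and $t\ge C\log(2NM)$.

- If $u=1$, Gaussian jitter gives an error of exact order $\sqrt t\,N^{-1/4}$ up to time $c\sqrt N$.
- If $u=2$, every admissible kernel leaves a number of particle clusters that is bounded in probability.
- If $u\ge3$, every admissible kernel loses all its particles, with probability tending to one.

The exponents depend on $u$ and not on the dimension of the state. Enlarging $M$ postpones these effects by at most a multiple of $\log M$. The results do not contradict [1], whose model and regime are different.

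The proofs use several known ideas: shadowing [10], the Feynman–Kac martingale [11], unbiased inner filters as in SMC$^2$ [12], Shtarkov's integral of a maximised likelihood [13], and moment bounds on likelihood fields in the manner of [14].

Section 2 sets out the model. Section 3 describes the algorithm and proves the basic estimates. Rates and horizons follow in Section 4, density estimators in Section 5 and conclusions in Section 6.

## 2. PROBLEM STATEMENT

### 2.1. Notation

Let $\mathbb T=\mathbb R/\mathbb Z$. The *lift* of $x\in\mathbb T^J$ is its representative in $[-1/2,1/2)^J$, and $\|x\|$ is the Euclidean norm of the lift. Euclidean, operator and Hilbert norms are written $|\cdot|$, and $L^p$ norms $\|\cdot\|_p$. We put $(f,\mu)=\int f\,d\mu$ and identify a measure with its probability density function (pdf) when it has one. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the model.

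### 2.2. A forced chaotic model

Let $\Theta\in\mathbb T$ and $X_0\in\mathbb T^J$ be independent and uniform, and let

$$X_t=AX_{t-1}+\Theta\mathbf b,\qquad Y_t=X_t+V_t\qquad\text{in }\mathbb T^J. \tag{1}$$

The $V_t$ are i.i.d. with pdf $q$ and independent of $(\Theta,X_0)$. We always assume A1 and A2.

**A1.** $A$ is a nonsingular integer matrix with no eigenvalue of modulus one. The integer vector $\mathbf b$ has first coordinate $1$, and $\mathbf b,A\mathbf b,\dots,A^{J-1}\mathbf b$ span $\mathbb R^J$.

**A2.** $q\in C^2$, $q^{1/k}\in C^1$ for $k=J+2$, and $E\exp\{2\pi i(V_2-AV_1)_1\}\ne0$.

The lower bounds also use the following.

**A3.** $q$ vanishes outside the ball about $0$ of radius $r_0=[10(1+|A|)(1+|\mathbf b|)]^{-1}$. As a function on $\mathbb R^J$ supported in that ball, $q(v)e^{c|v|^2}$ is log-concave for some $c>0$.

Wrapped Gaussians satisfy A2. The pdf $q(v)\propto\exp\{-1/(r_0^2-|v|^2)\}$, $|v|<r_0$, satisfies A2 and A3.

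Let $E_+$ and $E_-$ be the unstable and stable subspaces of $A$, with spectral projections $\pi_\pm$, and let $u=\dim E_+\ge1$. Fix $\rho\in(0,1)$ such that $|A^n\pi_-|+|A^{-n}\pi_+|\le C\rho^n$. Put $\bar{\mathbf b}=(A-I)^{-1}\mathbf b$.

Every pair $1\le u\le J$ occurs. Take the companion matrix of $z^J-3z^{J-u}+1$, let $\mathbf b$ be the first basis vector, and apply Rouché's theorem.

### 2.3. Problem statement

Write $Y=Y_{1:t}$ and let $\mu_t$ be the pdf of $\Theta$ given $Y$. Posteriors are taken to be uniform for data of zero likelihood. For a particle approximation $\mu_t^N$ we study

$$\mathcal E_t=\sup_{|f|\le1}E\,\big|(f,\mu_t^N)-(f,\mu_t)\big|. \tag{2}$$

Here $f=f(\theta,Y)$ may depend on the data, so indicators of credible intervals are included. The expectation is over the model and the algorithm.

## 3. NESTED PARTICLE FILTERING SCHEME

### 3.1. The algorithm

For model (1), the scheme of [1, 2] reads as follows.

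**Algorithm 1.** *Draw $\theta_0^i$ and $x_0^{i,j}$, $i\le N$, $j\le M$, independently and uniformly. At each time $s\ge1$:*

- *For each $i$, jitter the parameter with a Markov kernel $\kappa_N$ to obtain $\bar\theta_s^i$, and set $\bar x_s^{i,j}=Ax_{s-1}^{i,j}+\bar\theta_s^i\mathbf b$.*
- *Set $\lambda_s^i=M^{-1}\sum_jq(Y_s-\bar x_s^{i,j})$. If $\lambda_s^i>0$, resample the $M$ states multinomially, with probabilities proportional to the summands. Call the resulting states $x_s^{i,j}$.*
- *Resample the $N$ pairs $(\bar\theta_s^i,x_s^{i,1:M})$ multinomially, with probabilities proportional to $\lambda_s^i$. Output the empirical measure $\mu_s^N$ of their parameters.*

If all the $\lambda_s^i$ vanish, the algorithm *halts* and outputs the zero measure from then on.

A *block* at time $s$ is a pair $(\bar\theta_s^i,x_s^{i,1:M})$ just before the outer resampling. We write $\theta^i_{0:s}$ for its ancestral parameter path. Given the data and the earlier blocks, the blocks at time $s$ are i.i.d. For $s=1$ we count the initial draws as part of the block.

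*Gaussian jitter* adds $\sigma\zeta$ modulo one, where $\zeta\sim\mathcal N(0,1)$ and $0<\sigma\le1$. We also consider arbitrary kernels such that

$$\sup_{\theta'}\int\|\theta-\theta'\|^p\,\kappa_N(d\theta|\theta')\le c_pN^{-ap}\quad\text{for every }p\ge1. \tag{3}$$

The case $a=1/2$ is the hypothesis of Theorem 1 in [1].

### 3.2. The jittered model

Let $P$ be the law of (1). Let $\tilde P$ be the law obtained by replacing $\Theta$ at time $s$ with $\theta_s=\theta_{s-1}+\sigma\zeta_s$, where $\theta_0$ is uniform and the $\zeta_s$ are i.i.d. standard Gaussian. Under $\tilde P$, let $\tilde\mu_t$ be the pdf of $\theta_t$ given $Y$. Let $\ell_n(\cdot|\theta,x)$ be the pdf of $Y_{1:n}$ given $(\theta_0,X_0)=(\theta,x)$, with $\ell_0=1$.

**Lemma 1.** *Let $p$ be the joint pdf of $(V_{1:n},\zeta_{1:n})$. For every vector $e$ and every linear map $\Lambda$ defined on $\mathbb R^m$, $m\le J+1$,*

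$$\int|p(z-e)-p(z)|\,dz\le C|e|,\qquad \int\sup_{w\in[-1,1]^m}p(z-\Lambda w)\,dz\le C(1+|\Lambda|)^k,$$

*uniformly in $n$.*

**Proof.** Under $p$, the variable $e\cdot\nabla\log p$ is a sum of independent centred terms. By A2 and the Marcinkiewicz–Zygmund inequality, its $L^k$ norm is at most $C|e|$. Integrating along the segment from $0$ to $e$ gives the first claim.

For the second, apply Morrey's inequality $\sup F^k\le C\int(F^k+|\nabla F|^k)\,dw$, valid on the cube because $k>m$, to $F(w)=p(z-\Lambda w)^{1/k}$. Then integrate over $z$ and use the same moment bound. ∎

For real $w_1,\dots,w_t$, define

$$e_s=\sum_{r\le s}w_rA^{s-r}\pi_-\mathbf b-\sum_{r>s}w_rA^{s-r}\pi_+\mathbf b,\qquad 0\le s\le t. \tag{4}$$

Then $e_s=Ae_{s-1}+w_s\mathbf b$, and Young's inequality gives $\sum|e_s|^p\le C^p\sum|w_s|^p$ for $p\ge1$. The point $X_0-e_0$ is uniform. Hence *adding $w_s$ to the forcing has the same effect on the law of the data as adding $e_s$ to $Y_s$*. This is the linear form of shadowing.

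**Lemma 2.**

*(a) The law of $(\theta_t,Y)$ under $\tilde P$ and the law of $(\Theta,Y)$ under $P$ are within $C\sigma t$ in total variation. In particular, $E\|\tilde\mu_t-\mu_t\|_1\le C\sigma t$.*

*(b) $E\|\mu_t\|_\infty\le C\sqrt t$. If $t\ge1/\sigma$, then $\tilde E\|\tilde\mu_t\|_\infty\le C\sigma^{-1/2}$.*

*(c) For every arc $I$ and every $n\le t$,*

$$\int\sup_{\theta\in I,\;x\in\mathbb T^J}\ell_n(y|\theta,x)\,dy\le C\sigma^{-u}(1+|I|\sqrt t).$$

**Proof.** (a) The variable $\theta_t$ is uniform and independent of $\zeta$. Condition on $\zeta$ and use (4) with $w_s=-\sigma\sum_{s<r\le t}\zeta_r$. By Lemma 1, the distance is at most $CE(\sum w_s^2)^{1/2}\le C\sigma t$.

(b) The first expectation is the integral over $y$ of the likelihood maximised over $\theta$. Use (4) with $w_s\equiv t^{-1/2}$ and move the supremum inside the integral over $X_0$. By Lemma 1, each arc of length $t^{-1/2}$ contributes at most $C$.

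For the second expectation, put $n=\lceil1/\sigma\rceil$. When the value of $\theta_t$ is moved by $w\sqrt\sigma$, shift each of the last $n$ integration variables $\zeta_r$ by $w/(n\sqrt\sigma)$. The forcing at time $s$ then moves by $w\sqrt\sigma\,(1-(t-s)/n)_+$. Both shifts have Euclidean norm at most $2|w|$. By (4) and Lemma 1, each arc of length $\sqrt\sigma$ contributes at most $C$.

(c) Choose bases $v_1,\dots,v_u$ of $E_+$ and $v_{u+1},\dots,v_J$ of $E_-$. The set $I\times\mathbb T^J$ is covered by $C\sigma^{-u}(1+|I|\sqrt t)$ boxes of the form

$$\Big(\theta+\frac{w_0}{\sqrt t},\;\;x-\frac{w_0}{\sqrt t}\bar{\mathbf b}+\sigma\sum_{j\le u}w_jv_j+\sum_{j>u}w_jv_j\Big),\qquad w\in[-1,1]^{J+1}.$$

The coordinate $w_0$ moves every later state by $-w_0\bar{\mathbf b}/\sqrt t$. A stable coordinate moves the state at time $s$ by $w_jA^sv_j$.

For an unstable coordinate, A1 provides $g_1,\dots,g_J$ with $A^Jv_j+\sum_rg_rA^{J-r}\mathbf b=0$. Set $g_r=0$ for all other $r$, and shift the integration variable $\zeta_r$ by $w_j(g_r-g_{r-1})$. The forcing moves by $\sigma w_jg_r$. The displacement of the state is therefore $O(\sigma)$ before time $J$ and zero from then on.

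Thus, on one box, $\ell_n=\int p\big((y-x(\zeta),\zeta)-\Lambda w\big)\,d\zeta$, where $x(\zeta)$ is the trajectory from the centre of the box and $|\Lambda|\le C$. By Lemma 1, each box contributes at most $C$. ∎

The algorithm is a randomised function of the data. By part (a), the expectation of a bounded function of the data and the particles changes by $O(\sigma t)$ between $P$ and $\tilde P$. We call this step a *transfer*.

### 3.3. A martingale

In this subsection the jitter is Gaussian and the data have law $\tilde P$. Let $Z_s$ be the pdf of $Y_{1:s}$ evaluated at the data. Put

$$Z_s^N=\prod_{r\le s}\frac1N\sum_i\lambda_r^i,\qquad W_s=\frac{Z^N_s}{Z_s},\qquad \tau=\inf\{s:W_s>3\},\qquad \epsilon=\frac{t}{N\sigma^u}.$$

For a bounded $f=f(\theta_{0:t},Y)$, define

$$H_s^f(\theta_{0:s},x_s)=\frac1{Z_t}\int f\prod_{r=s+1}^tq(Y_r-x_r)\,\kappa_N(d\theta_r|\theta_{r-1}),\qquad x_r=Ax_{r-1}+\theta_r\mathbf b,$$

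$$U_s^i(f)=\frac{Z_{s-1}^N\lambda_s^i}{NM}\sum_jH_s^f(\theta^i_{0:s},x_s^{i,j}),\qquad m_s(f)=\sum_iU_s^i(f),\qquad m_0(f)=\tilde E[f|Y].$$

After halting, the $U_s^i$ are zero.

Let $\mathcal F_s$ be generated by $Y$ and the blocks up to time $s$. Averaging over the inner resampling, the jitter and the choice of parent gives $\tilde E[U^i_s(f)|\mathcal F_{s-1}]=m_{s-1}(f)/N$. Hence $m_s(f)$ is a martingale. Revealing the blocks one at a time refines it to a martingale with increments

$$U_s^i(f)-m_{s-1}(f)/N. \tag{5}$$

Its final value is $m_t(f)=W_t\,\nu_t(f)$, where $\nu_t$ is the $\lambda_t$-weighted empirical distribution of the paths $\theta^i_{0:t}$.

Given $Y_{1:s}$ and the blocks up to time $s$, the remaining data have pdf $Z_t/Z_s$. Integrating them out shows that the conditional mean of $m_s(1)$ is at most $W_s$. Both variables have mean one, so

$$\tilde E\big[m_s(1)\,\big|\,Y_{1:s},\text{ blocks up to time }s\big]=W_s. \tag{6}$$

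**Lemma 3.** *Let $\sigma t\le K$, $\epsilon\le1$ and $|f|\le1$. For every $M$,*

$$\tilde E|m_t(f)-m_0(f)|\le C_K\sqrt\epsilon,\qquad \tilde P(\tau\le t)+\tilde E[W_t;\tau\le t]\le C_K\epsilon^{2/3}. \tag{7}$$

*If $f=f(\theta_t,Y)$, then also*

$$\tilde E|(f,\mu_t^N)-(f,\tilde\mu_t)|\le C_K\sqrt\epsilon. \tag{8}$$

**Proof.** Constants may depend on $K$.

*Localisation.* For $r\ge2$ we have $(Y_r-AY_{r-1})_1=\theta_r+(V_r-AV_{r-1})_1$. Average $\exp\{2\pi i(Y_r-AY_{r-1})_1\}$ over $2\le r\le n$, divide by the nonzero mean in A2, and take the argument. The noise terms are bounded and one-dependent, so this gives an estimator $\hat\theta_n(Y_{1:n})$ with

$$\tilde E\|\hat\theta_n-\theta_0\|^2\le C(1/n+\sigma^2n).$$

For $n=1$ any estimator satisfies this bound. Let $\bar s$ be the largest power of two not exceeding $s$, and set

$$\alpha_s=\bar s^{-1/2}(t/\bar s)^{1/4},\qquad D=\max_{1\le s\le t}\|\theta_s-\hat\theta_{\bar s}\|/\alpha_s.$$

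Doob's inequality on each dyadic range gives $\tilde ED^2\le C\sum_{n=2^l\le t}(n/t)^{1/2}(1+\sigma^2n^2)\le C$. Also $\sum_s\alpha_s\le C\sqrt t$.

*Variance before $\tau$.* For $R\ge1$ define

$$B_{s,R}=\frac{3\|q\|_\infty Z_{s-1}}{NZ_t}\sup_{\|\theta-\hat\theta_{\bar s}\|\le R\alpha_s,\;x}\ell_{t-s}(Y_{s+1:t}|\theta,x),\qquad B_R=\sum_{s=1}^tB_{s,R}.$$

When we take expectations, the pdf $Z_t$ of the data cancels the denominator. Integrate over $y_{s+1:t}$ by Lemma 2(c), and then use $\int Z_{s-1}\,dy_{1:s}=1$. This gives

$$\tilde EB_R\le CR\epsilon,\qquad \tilde EB_\infty\le C\sqrt t\,\epsilon. \tag{9}$$

Suppose $f$ vanishes on $\{D>R\}$. On $\{\tau\ge s\}$ we have $|U^i_s(f)|\le U_s^i(|f|)\le B_{s,R}$, so $\sum_iU_s^i(f)^2\le B_{s,R}\,m_s(|f|)$. Therefore

$$\tilde E\big[|m_{t\wedge\tau}(f)-m_0(f)|^2\,\big|\,Y\big]\le B_R\,m_0(|f|). \tag{10}$$

Split a general $f$ over $\{D\le1\}$ and the sets $\{R/2<D\le R\}$, $R=2,4,\dots$. By (9), (10) and the Cauchy–Schwarz inequality,

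$$\tilde E|m_{t\wedge\tau}(f)-m_0(f)|\le C\sum_{R=1,2,4,\dots}(R\epsilon\cdot R^{-2})^{1/2}\le C\sqrt\epsilon.$$

*Removing the stopping.* Let $\beta=\tilde E[m_\tau(1);\tau\le t]$. Optional stopping gives $\beta=\tilde E[W_t;\tau\le t]$, and (6) gives $\tilde P(\tau\le t)\le\beta/3$. Write $1=1_{\{D\le R\}}+1_{\{D>R\}}$ and apply (10) to the first term. Then

$$\beta\le\beta/3+(C\beta R\epsilon)^{1/2}+CR^{-2}.$$

Taking $R=\epsilon^{-1/3}$ yields $\beta\le C\epsilon^{2/3}$. Since $\tilde E|m_t(f)-m_{t\wedge\tau}(f)|\le2\beta$, we obtain (7).

Finally, $|\nu_t(f)-m_0(f)|\le|m_t(f)-m_0(f)|+|m_t(1)-1|$. The last resampling adds at most $N^{-1/2}\le\sqrt\epsilon$ in expectation. This proves (8). ∎

### 3.4. Compatible trajectories

A *trajectory* is a sequence $\chi_s=(\theta_s,x_s)$ with $x_s=Ax_{s-1}+\theta_s\mathbf b$. It is *compatible* if $\|Y_s-x_s\|\le r_0$ for $1\le s\le t$. Under A3 the true trajectory $\chi^*$ is compatible. So is the ancestral line of each state in a block of positive weight at time $t$.

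Define the *gap* between two points by

$$\Gamma(\chi,\chi')=|\pi_+(d+\eta\bar{\mathbf b})|,$$

where $d$ and $\eta$ are the lifts of $x-x'$ and $\theta-\theta'$. Put $\Delta_s=\|\theta_s-\theta_{s-1}\|$. The gap of a block at time $s$ means $\Gamma\big((\bar\theta^i_s,x_s^{i,1}),\chi_s^*\big)$.

**Lemma 4.** *Assume A3. Let the data have law $P$ or $\tilde P$, and let the algorithm use any kernel.*

*(a) Two compatible trajectories satisfy, for $2\le s\le t$, the identity $d_s=Ad_{s-1}+\eta_s\mathbf b$ in $\mathbb R^J$ and the bound*

$$\Gamma(\chi_s,\chi_s')\le C\rho^{t-s}+C\sum_{j=1}^{t-s}\rho^j(\Delta_{s+j}+\Delta'_{s+j}).$$

*(b) There is an event $\Omega_s$, of probability at least $1-CNM^2\rho^s$, on which every block of positive weight at time $s$ or later has $M$ identical states.*

*(c) Let a point $\chi$ and a radius $\delta\ge0$ be computed from $Y_{1:s}$ and independent randomness. Then*

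$$\Pr\{\Gamma(\chi,\chi_s^*)\le\delta\}\le C\sup_yE[\delta^u|Y_{1:s}=y].$$

**Proof.** (a) We have $|d_s|\le2r_0$ and $d_s-Ad_{s-1}\equiv\eta_s\mathbf b$ modulo $\mathbb Z^J$. The first coordinate gives $|\eta_s|\le2r_0(1+|A|)\le1/10$. The integer vector $d_s-Ad_{s-1}-\eta_s\mathbf b$ thus has norm below one, so it vanishes. For $s\ge3$ we also get $|\eta_s-\eta_{s-1}|\le\Delta_s+\Delta_s'$.

The bounded vectors $z_s=\pi_+(d_s+\eta_s\bar{\mathbf b})$ satisfy $z_s=Az_{s-1}+(\eta_s-\eta_{s-1})A\pi_+\bar{\mathbf b}$. Solving backwards from time $t$ gives the bound.

(b) Distinct states in one block descend from distinct states of one initial block, under the same forcing. Apply (a) up to time $s$ with $\eta\equiv0$. Their difference at time one then satisfies $|\pi_+d_1|\le C\rho^s$. For a fixed initial pair this difference is uniform, so the event has probability at most $C\rho^s$. There are at most $NM^2$ pairs.

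(c) Condition on the true parameter path. For $w$ in a unit cube of $E_+$, replace $X_0$ by $X_0+A^{-s}w$. This preserves its law and moves $X_r$ by $A^{r-s}w$. The probability in question therefore equals

$$\iint\prod_{r\le s}q(y_r-x_r-A^{r-s}w)\;\Pr\{\Gamma(\chi,(\theta_s,x_s+w))\le\delta\mid y\}\,dy\,dx_0.$$

Bound the product by its supremum over $w$, and then average over $w$. For fixed $(\chi,\delta)$, the admissible $w$ lie in a bounded number of balls of radius $\delta$ in $E_+$, one for each integer vector that can occur in the lift. They occupy volume at most $C\delta^u$. By Lemma 1, the supremum has integral at most $C$. ∎

## 4. ERROR RATES AND TIME HORIZONS

### 4.1. Gaussian jitter

The next lemma shows that only $O(N\sigma^u)$ blocks matter at each time, and that their sampling errors accumulate. We use Burkholder's weak-type inequality [15]: if a Hilbert-valued martingale starts at zero, ends at $G$ and has sum of squared increments $S^2$, then $\lambda\Pr(S\ge\lambda)\le C\,E|G|$ for all $\lambda>0$, with $C$ absolute.

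**Lemma 5.** *Assume A3 and Gaussian jitter. There are $c_0,C_0>0$ such that the following holds when $C_0\log(2NM)\le t\le1/\sigma$ and $\epsilon\le c_0$. Let $f(\theta,Y)$ take values in a separable Hilbert space, with $|f|\le2$ and $\tilde P\{\inf_\theta|f(\theta,Y)|\ge1/2\}\ge9/10$. Put $f_s=f(\theta_s,Y)$. Then*

$$\tilde E|(f,\mu_t^N)|\ge c\sqrt\epsilon-\tilde E|f_t-f_0|.$$

**Proof.** Fix $s\in[t/4,t/2]$, and let $\mathcal V_s$ be the set of blocks with gap at most $L\sigma$. Lemma 4(c) gives $\tilde E|\mathcal V_s|\le CL^uN\sigma^u$.

On $\Omega_s$, the sum $\sum_{i\notin\mathcal V_s}U_s^i(1)$ is obtained from $m_s(1)$ by multiplying $H_s^1$ by the indicator of $\{\Gamma(\cdot,\chi_s^*)>L\sigma\}$. Given $Y$, the algorithm is independent of $\chi^*$. By the averaging that gave the martingale property, the mean of this modified sum is $\tilde P\{\Gamma(\chi'_s,\chi_s^*)>L\sigma\}$, where $\chi'$ is a conditionally independent copy of $\chi^*$ given $Y$.

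Both trajectories are compatible, and each has the law of the jittered model. Moreover $\rho^{t/2}\le1/N\le\sigma$. Lemma 4(a) gives $\tilde E\,\Gamma(\chi_s',\chi_s^*)\le C\sigma$, so that probability is at most $C/L$.

By (7) and Jensen's inequality, $\tilde E|m_r(1)-1|\le C\sqrt\epsilon$ for all $r\le t$. Choose $L$, $C_1$ and $C_0$ large, in this order, and $c_0$ small. Then, with probability at least $1/2$,

$$\sum_{i\in\mathcal V_s}U^i_s(1)\ge\tfrac12,\qquad|\mathcal V_s|\le C_1N\sigma^u,\qquad m_{s-1}(1)\le2,\qquad\inf_\theta|f|\ge\tfrac12.$$

Call $s$ *good* when this happens. Since $U_s^i(f_0)=f(\theta_0^i,Y)U_s^i(1)$, at a good time the increments (5) satisfy

$$\sum_{i\in\mathcal V_s}\big|U_s^i(f_0)-m_{s-1}(f_0)/N\big|\ge\tfrac14-4C_1\sigma^u\ge\tfrac18.$$

The last step uses $\sigma\le1/t$ and the size of $C_0$. By Cauchy–Schwarz, the squares of these increments sum to at least $c/(N\sigma^u)$.

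The proportion of good times in $[t/4,t/2]$ has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Hence $\tilde P(S^2\ge c\epsilon)\ge1/3$. Burkholder's inequality gives

$$2\tilde E|m_t(f_0)|\ge\tilde E|m_t(f_0)-m_0(f_0)|\ge c\sqrt\epsilon.$$

Next, $\tilde E|m_t(f_t)-m_t(f_0)|\le\tilde E|f_t-f_0|$, and

$$|m_t(f_t)|\le3|\nu_t(f_t)|+2W_t1_{\{\tau\le t\}}.$$

By (7), the last term has mean $O(\epsilon^{2/3})$, which is absorbed by decreasing $c_0$. Finally, $\tilde E|(f,\mu_t^N)|\ge\tilde E|\nu_t(f_t)|$ by Jensen's inequality. ∎

**Theorem 1.** *With Gaussian jitter, for all $N,M,t\ge1$,*

$$\mathcal E_t\le C\sqrt{\frac{t}{N\sigma^u}}+C\sigma t. \tag{11}$$

*If A3 holds and $C_0\log(2NM)\le t\le c_0N\sigma^u$, then*

$$\mathcal E_t\ge c\sqrt{\frac{t}{N\sigma^u}}-C\sigma t. \tag{12}$$

*In particular, under A3 with $u=1$ and $\sigma=N^{-1/2}$, the error is of exact order $\sqrt t\,N^{-1/4}$ for $C_0\log(2NM)\le t\le c\sqrt N$.*

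**Proof.** Both bounds are trivial or vacuous unless $\sigma t\le1$ and $\epsilon\le1$. Then (11) follows from (8), a transfer and Lemma 2(a).

For (12), let $f$ equal $1$ on an arc of $\mu_t$-mass $1/2$ and $-1$ elsewhere, so that $(f,\mu_t)=0$. For fixed real $w$, Lemma 2(b) gives

$$P\{f(\Theta+w,Y)\ne f(\Theta,Y)\}\le2|w|\,E\|\mu_t\|_\infty\le C|w|\sqrt t.$$

Under $\tilde P$, condition on $\zeta$ and use (4) with $w_s=\sigma\sum_{r\le s}\zeta_r$, together with Lemma 1. This gives

$$\tilde E|f_t-f_0|\le C\sqrt t\,E|w_t|+CE\Big(\sum_sw_s^2\Big)^{1/2}\le C\sigma t.$$

Lemma 5 and a transfer prove (12). In the last case of the statement, $\sigma t=\epsilon$, which is negligible against $\sqrt\epsilon$ for small $\epsilon$. ∎

Halted runs contribute nothing to this lower bound, since they give $(f,\mu_t^N)=0=(f,\mu_t)$.

### 4.2. Arbitrary kernels

**Theorem 2.** *Assume A3, let $\kappa_N$ satisfy (3), and let $M=M_N$ be arbitrary. Suppose $t=t_N\ge C_0\log(2NM)$, with $C_0$ large enough. Constants may depend on $a$ and the $c_p$.*

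*(i) If $au>1$, the algorithm has halted by time $t$ with probability at least $1-CN^{1-au}$.*

*(ii) If $au=1$ and $\omega_N\to\infty$, then with probability tending to one, $\mu_t^N$ is carried by at most $\omega_N$ arcs of length $N^{-3a/4}$. If also $t\le N^a$, then $\liminf_N\mathcal E_t>0$.*

**Proof.** Put $\sigma=N^{-a}$ and $\delta=L\sigma$, with $L\ge1$. Choose $n=O(\log N)$ with $\rho^n\le\sigma^3$, and let $s=t-n$. For large $C_0$ we have $s\ge2$ and $P(\Omega_s^c)\le C\sigma^u$. On $\Omega_s$, consider the ancestral line of a block of positive weight at time $t$. There are two cases.

*First case: $\rho^{j/2}\Delta_{s+j}\le\delta$ for all $1\le j\le n$.* By Lemma 4(a), the ancestor at time $s$ has gap at most $C\delta$. By Lemma 4(c), the expected number of such blocks is at most $CN\sigma^uL^u$.

*Second case: the maximum of $\rho^{j/2}\Delta_{s+j}$ exceeds $\delta$.* Let $j$ attain it. Then $\rho^j>\delta^2$, so $\rho^{n-j}\le\delta\le\Delta_{s+j}$. Also $\Delta_{s+j+l}\le\rho^{-l/2}\Delta_{s+j}$ for the later steps. By Lemma 4(a), some block at time $s+j$ has received a jitter $\Delta>\delta\rho^{-j/2}$ and has gap at most $C\Delta$.

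For each block, apply Lemma 4(c) with the random radius $C\Delta\,1\{\Delta>\delta\rho^{-j/2}\}$. By (3) with $p=u+1$, its $u$th moment is at most $C\sigma^u\rho^{j/2}/L$, whatever the data. Summing over blocks and over $j$, the probability that the second case occurs for any line is at most $CN\sigma^u/L$.

Taking $L=1$ proves (i). If $N\sigma^u=1$, letting $L$ grow shows that the number of time-$s$ ancestors of the output is bounded in probability. By (3) with large $p$, all $Nn$ jitters after time $s$ are at most $N^{-4a/5}$, with probability tending to one. The descendants of each ancestor then lie in an arc of length $N^{-3a/4}$.

It remains to bound $\mathcal E_t$. There is $c_1\in(0,1)$ such that, for large $N$ and with probability at least $1/2$, either the algorithm has halted or one of these arcs has mass at least $c_1$. Divide $\mathbb T$ into $n_1=\lceil4/c_1\rceil$ arcs $I_l$ of equal $\mu_t$-mass. If $t\le N^a$, Lemma 2(b) shows that all of them are longer than $N^{-3a/4}$, with probability tending to one. The heavy arc then meets at most two of them. In either event,

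$$\sum_l|\mu_t^N(I_l)-\mu_t(I_l)|\ge c_1/4.$$

Hence $\liminf_N n_1\mathcal E_t\ge c_1/8$. ∎

Part (i) includes the filter without jitter, for every $u$.

### 4.3. The time horizon

**Theorem 3.** *Use Gaussian jitter with $\sigma=N^{-a}$, $a>0$, and let $M$ be at most polynomial in $N$.*

*(i) If $a<1/u$, put $T_N=N^{\min\{a,1-ua\}}$. Then $\max_{t\le t_N}\mathcal E_t\to0$ whenever $t_N=o(T_N)$. Under A3, there is $K<\infty$ with $\liminf_N\max_{t\le KT_N}\mathcal E_t>0$.*

*(ii) If $a\ge1/u$ and A3 holds, there is $K<\infty$ with $\liminf_N\max_{t\le K\log N}\mathcal E_t>0$.*

*Under A3, the longest horizon in this family is thus of order $N^{1/(u+1)}$, attained at $a=1/(u+1)$.*

**Proof.** Convergence follows from (11), and (ii) follows from Theorem 2. If $1/(u+1)\le a<1/u$, then $\sigma t\le\epsilon$. Taking $t$ to be a small constant multiple of $N\sigma^u$ in (12) proves the lower bound in this range.

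Now let $a<1/(u+1)$ and $t=\lfloor K/\sigma\rfloor$, with $K\ge2$ fixed. Then $\epsilon\to0$. We show that the jittered posterior is too wide.

*Width of $\mu_t$.* Fix a compatible trajectory with constant parameter, and let $v_s$ be the lift of $Y_s-x_s$. By Lemma 4(a), the posterior of $(\Theta,X_1)$, in the lifted coordinates $(\eta,d_1)\in\mathbb R^{1+J}$, is proportional to

$$\prod_{s\le t}q(v_s-d_s),\qquad d_s=Ad_{s-1}+\eta\mathbf b,$$

with $q$ viewed on $\mathbb R^J$. The recursion implies $\sum|d_s|^2\ge ct\eta^2$. By A3, this pdf is $e^{-ct\eta^2}$ times a log-concave function. The same holds for its $\eta$-marginal by Prékopa's theorem, and the Brascamp–Lieb inequality then bounds the variance by $C/t$ (see [16] for both). So there is an arc $I(Y)$ of length $Ct^{-1/2}$ with $\mu_t(I)\ge3/4$, $P$-almost surely. For other data, take any arc of that length.

*Contiguity.* Write $q_e=q(\cdot-e)$ and $G=\{q_e\le2^kq\}$. Since $q^{1/k}$ is Lipschitz, $q\le q_e\le C|e|^k$ outside $G$. On $G$,

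$$(q_e-q)^2/q\le C(\sqrt{q_e}-\sqrt q)^2\le C|e|^2,$$

so $\int_Gq_e^2/q\le1+C|e|^2$. Use (4) with $w_s=\sigma\sum_{r\le s}\zeta_r$. By Cauchy–Schwarz, every event $F$ concerning the data and the particles satisfies

$$\tilde P(F|\zeta)\le C\sum_s|w_s|^k+P(F)^{1/2}\exp\Big(C\sum_sw_s^2\Big).$$

Here $E\sum w_s^2\le K^2$ and $E\sum|w_s|^k\le CK^kt^{1-k/2}\to0$. Thus $P(F)\to0$ implies $\tilde P(F)\to0$.

*Conclusion.* Suppose $\mathcal E_t\to0$ along a subsequence. Then the event $\{\mu_t^N(I)<1/2\}$ has vanishing probability under $P$, hence under $\tilde P$. By (8), $\liminf\tilde E\,\tilde\mu_t(I)\ge1/2$. But Lemma 2(b) gives $\tilde E\,\tilde\mu_t(I)\le C(\sigma t)^{-1/2}$, with $C$ independent of $K$. This is a contradiction for large $K$. ∎

## 5. KERNEL DENSITY ESTIMATORS

Let $\phi_h$ be the wrapped $\mathcal N(0,h^2)$ pdf and $\hat\mu_t^N=\phi_h*\mu_t^N$. We take $h=N^{-1/6}$, the smallest bandwidth allowed for the forcing in Theorem 1 of [1].

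**Theorem 4.** *Assume A3 and $C_0\log(2NM)\le t=N^{o(1)}$, with $C_0$ large enough.*

*(i) If $u=1$ and the jitter is Gaussian with $\sigma=N^{-1/2}$, then for large $N$,*

$$c\sqrt t\,N^{-1/6}\le E\|\hat\mu_t^N-\mu_t\|_\infty\le N^{-1/6+o(1)}.$$

*(ii) If $u=2$, (3) holds with $a=1/2$, and $0<\gamma<1/6$, then with probability tending to one, either the algorithm has halted or $\|\hat\mu_t^N-\mu_t\|_\infty\ge N^{\gamma}$.*

*(iii) If $u\ge3$ and (3) holds with $a=1/2$, the algorithm has halted with probability tending to one.*

**Proof.** Part (iii) is Theorem 2(i). For (ii), apply Theorem 2(ii) with $\omega_N=\log N$. Unless the algorithm has halted, an arc shorter than $h$ has mass at least $1/\log N$. Then $\|\hat\mu^N_t\|_\infty\ge c/(h\log N)$, whereas $E\|\mu_t\|_\infty\le C\sqrt t$.

*Lower bound in (i).* Here $\epsilon=tN^{-1/2}$ and $\|\phi_h\|_2\asymp h^{-1/2}$. Apply Lemma 5 in $L^2(\mathbb T)$ to

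$$f(\theta,Y)=\frac{\phi_h(\cdot-\theta)-\mu_t}{\|\phi_h\|_2}\;1\{\|\mu_t\|_2\le\|\phi_h\|_2/2\}.$$

By Lemma 2, the indicator equals one with probability tending to one under both laws. Also $\tilde E|f_t-f_0|\le C\sigma\sqrt t/h=o(\sqrt\epsilon)$, and a transfer costs $O(\sigma t)=o(\sqrt\epsilon)$. Hence

$$E\|\hat\mu_t^N-\mu_t\|_\infty\ge E\|\hat\mu_t^N-\mu_t\|_2\ge c\sqrt{\epsilon/h}=c\sqrt t\,N^{-1/6}.$$

*Upper bound in (i).* For $\vartheta\in\mathbb T$, let $f^\vartheta=h\phi_h(\vartheta-\theta_t)$, which lies in $[0,1]$ for large $N$. Put $B=B_\infty$ and $Q=\sup_\vartheta m_0(f^\vartheta)\le1$. By (9) and Lemma 2,

$$\tilde EB\le N^{-1/2+o(1)},\qquad\tilde EQ\le Ch\sqrt t+C\sigma t\le N^{-1/6+o(1)}.$$

Let $\xi_\vartheta=\max_{s\le t\wedge\tau}|m_s(f^\vartheta)-m_0(f^\vartheta)|$. At a time $s\le\tau$, the squared increments (5) sum to at most $B_{s,\infty}\big(m_s(f^\vartheta)+m_{s-1}(f^\vartheta)\big)$. Their total is therefore at most $2B(Q+\xi_\vartheta)$.

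Conditionally on $Y$, the Burkholder–Davis–Gundy inequality gives $\|\xi_\vartheta\|_p^2\le C_pB(Q+\|\xi_\vartheta\|_p)$ for $p\ge2$. Hence $\|\xi_\vartheta\|_p\le C_p(\sqrt{BQ}+B)$. On a regular grid of $N$ points,

$$\tilde E\max_\vartheta\xi_\vartheta\le C_pN^{1/p}\Big(\sqrt{\tilde EB\,\tilde EQ}+\tilde EB\Big).$$

As $p$ is arbitrary, the left side is at most $N^{-1/3+o(1)}$.

On the event $\{\tau>t,\,W_t\ge1/2\}$,

$$|\nu_t(f^\vartheta)-m_0(f^\vartheta)|\le2\xi_\vartheta+2Q\,|m_{t\wedge\tau}(1)-1|.$$

By (10), the last term has mean at most $2(\tilde EQ\,\tilde EB)^{1/2}$. By (7) and (10), the complementary event has probability at most $C\epsilon^{2/3}+4\tilde EB$. Both quantities are at most $N^{-1/3+o(1)}$.

The last resampling (by Hoeffding's inequality), the points off the grid, the transfer and the replacement of $\tilde\mu_t$ by $\mu_t$ each add at most $N^{-1/2+o(1)}$. Dividing by $h$ gives

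$$E\|\hat\mu_t^N-\phi_h*\mu_t\|_\infty\le N^{-1/6+o(1)}.$$

Finally, the likelihood of $\theta$ in (1) is $\int\prod_sq(y_s+\theta\bar{\mathbf b}-A^sz)\,dz$. Differentiating twice gives $E\|\mu_t'\|_\infty\le E\|\mu_t''\|_1\le Ct^2$. Thus $E\|\phi_h*\mu_t-\mu_t\|_\infty\le Cht^2$, which completes the proof. ∎

## 6. CONCLUSIONS

In the noise-free model (1), jittering the parameter alone lets the NPF approximate the posterior at a cost polynomial in the length of the record. Under A3, and with $M$ polynomial in $N$, the best horizon among Gaussian jitters of size $N^{-a}$ is of order $N^{1/(u+1)}$. For one unstable direction, the jitter size of [1] attains this optimum, and the exponent $1/6$ is exact for the bandwidth $N^{-1/6}$ at the times covered by Theorem 4. For two or more unstable directions, no kernel allowed by the theorem of [1] stays accurate beyond a logarithmic time.

The lower bounds require observation noise of small support, and we do not claim that their exponents are sharp for Gaussian noise. We have not proved corresponding statements for the Lorenz 96 system.
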